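# Universal dynamics of Lur'e systems at the boundary of the circle criterion for $p$-dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lur'e system with a monotone Lipschitz nonlinearity has $p$-dimensional asymptotic behavior if its plant has $p$ dominant poles and the phase of the shifted transfer function stays within $90^\circ$. We prove that this bound cannot be relaxed by any amount, even at fixed plant order $n$, provided that $n\ge6$, $2\le p\le n-2$, and $p$ is even when $n$ is even. With an arbitrarily small excess of phase, the return maps of single-input single-output loops approximate every embedding of the $(n-1)$-ball with constant Jacobian in $(0,1]$. Some of these loops have a hyperbolic attractor that is homeomorphic to no subset of $\mathbb R^{n-1}$, although all their frozen linearizations are $p$-dominant.

## 1 Introduction

The feedback interconnection of a linear plant and a static nonlinearity can be analyzed graphically even when it does not settle at an equilibrium. Building on dominance theory [2] and on the work of R. A. Smith [3], Miranda-Villatoro, Forni and Sepulchre [1] gave two tests on the shifted frequency response $G(j\omega-\lambda)$: (i) a Nyquist criterion for the $p$-dominance of each linear loop in a sector, and (ii) a circle criterion for the $p$-dominance of the nonlinear loop. The second test implies that every compact limit set embeds in $\mathbb R^p$. These ideas have led to robustness margins [4] and to multivariable graphical tests [5], and closely related frequency conditions yield inertial manifolds [6].

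For monotone nonlinearities, the first test keeps the phase of $G(j\omega-\lambda)$ away from $180^\circ$, while the second confines it within $90^\circ$. In stability analysis, multipliers exploit the time invariance of the nonlinearity to recover part of this gap [7, 8]. We ask whether the bound of $90^\circ$ in dominance analysis can be raised, perhaps by an amount that depends on the order $n$, or at the price of replacing $\mathbb R^p$ by a larger space.

The answer is negative for the pairs $(n,p)$ listed in the abstract. For $p=2$ and any $n\ge6$, a phase below $90^\circ$ gives planar limit sets, whereas a phase below $90^\circ+\delta$ allows an attractor that needs all $n$ dimensions. This follows from a universality theorem for the return maps of such loops.

The closest negative results are of two kinds. Counterexamples to Kalman's conjecture show that stable frozen linearizations can coexist with oscillations [9, 10] and, in discrete time, with horseshoes [11]. They do not address arbitrarily small violations of the circle criterion at fixed order. Eden, Kalantarov and Zelik [12] show that the spectral gap condition is sharp for smooth and Lipschitz inertial manifolds of abstract parabolic equations. Their nonlinearity acts on infinitely many modes. Here the nonlinearity is one scalar monotone function, the order is fixed, and the obstruction is topological.

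The proof borrows several ideas. An internal oscillator serves as a clock, as in [12], and its output grazes a dead zone, as in impact oscillators [13]. The target map is factored into shears [14, 15], and the factors are placed along a long periodic orbit, following Ruelle and Takens [16] and Turaev [15]. Recurrence is used to reverse one-sided controls, as in [17]. The new point is that an arbitrarily small phase excess makes these steps possible under the constraint of monotonicity.

Section 2 states the main theorem. Section 3 constructs the plant and Section 4 constructs the nonlinearity. Section 5 derives the consequences for attractors and for the circle criterion, and Section 6 lists what remains open.

**Notation.** We write $j=\sqrt{-1}$ and $\Omega_\lambda=\{s\in\mathbb C:\Re s>-\lambda\}$. Smooth means $C^\infty$. The Jacobian of a map is the determinant of its derivative. We set $d=n-1$ and denote the closed unit ball of $\mathbb R^d$ by $\mathbb D$. Results of [1] are numbered as in its arXiv version of October 2017.

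## 2 Dominance and phase excess

### 2.1 Almost passive plants

We consider single-input single-output Lur'e systems
$$
\dot x=Ax+Bu,\qquad y=Cx,\qquad u=-\varphi(y),\qquad x\in\mathbb R^n, \tag{1}
$$
with minimal $(A,B,C)$ and transfer function $G(s)=C(sI-A)^{-1}B$.

**Definition 2.1.** Let $0\le\delta<\pi/2$. The plant is *$p$-passive within $\delta$*, with rate $\lambda$, if $G$ has $p$ poles in $\Omega_\lambda$, has no pole on the boundary of $\Omega_\lambda$, and satisfies
$$
G(j\omega-\lambda)\neq0,\qquad |\arg G(j\omega-\lambda)|<\frac\pi2+\delta\qquad\text{for all }\omega\in\mathbb R. \tag{2}
$$

Condition (2) keeps the shifted Nyquist locus off the negative real axis. By [1, Theorem 3.1], every frozen loop $u=-ky$ with $k\ge0$ is therefore strictly $p$-dominant with rate $\lambda$.

If $\delta=0$, the circle criterion [1, Corollary 4.4] applies to every $\varphi$ with bounded nonnegative slope. The flow on each compact $\omega$-limit set is then topologically equivalent to a flow on a compact subset of $\mathbb R^p$ [1, Theorem 2.4].

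### 2.2 Universality for positive excess

Call a pair $(n,p)$ *admissible* if $n\ge6$, $2\le p\le n-2$, and $p$ is even when $n$ is even.

**Theorem 2.2.** *Let $(n,p)$ be admissible, and let $0<\delta<\pi/2$, $r\in\mathbb N$ and $\varepsilon>0$. Let $F:\mathbb D\to\mathbb R^{n-1}$ be a smooth embedding with constant Jacobian $J\in(0,1]$, and let $\mathbb D'$ be a ball that contains $\mathbb D\cup F(\mathbb D)$ in its interior. Then there exist*

1. *a minimal plant of order $n$, with $A$ Hurwitz, that is $p$-passive within $\delta$ with some rate $\lambda>0$;*
2. *a smooth nondecreasing $\varphi$ whose derivative has compact support;*
3. *an injective affine map $\iota:\mathbb R^{n-1}\to\mathbb R^n$,*

*such that the disc $\iota(\mathbb D')$ is transverse to the flow of (1), the first return map $\mathcal P$ to this disc is defined on $\iota(\mathbb D)$, and*
$$
\|\iota^{-1}\circ\mathcal P\circ\iota-F\|_{C^r(\mathbb D)}<\varepsilon .
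$$

All solutions of these loops are bounded in forward time, because $A$ is Hurwitz and $\varphi$ is bounded.

**Remark 2.3.** The condition on the Jacobian comes from our plants, which have $CB=0$ and hence give closed loops of constant negative divergence. It disappears in one dimension less. If $f$ is any smooth orientation-preserving embedding of the $(n-2)$-ball, then
$$F(\xi',\xi_d)=\big(f(\xi'),\,J\xi_d/\det Df(\xi')\big)$$
has Jacobian $J$, acts as $f$ on the hyperplane $\xi_d=0$, and contracts toward that hyperplane when $J$ is small.

The proof occupies Sections 3 and 4, where $n$, $p$ and $\delta$ are fixed.

## 3 Construction of the plant

### 3.1 A bank of oscillators

Let $m=\lfloor n/2\rfloor-1\ge2$. The state consists of complex modes $x_0,\dots,x_m$ and, if $n$ is odd, one real mode $x_{m+1}$ with $\omega_{m+1}=0$. The plant is
$$
\dot x_a=(j\omega_a-\gamma_a)x_a+\beta_au,\qquad y=\sum_a\Re x_a, \tag{3}
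$$
so that
$$
G(s)=\frac12\sum_a\Big(\frac{\beta_a}{s+\gamma_a-j\omega_a}+\frac{\overline{\beta_a}}{s+\gamma_a+j\omega_a}\Big).
$$

We first define a nominal plant, in which every $\gamma_a$ is zero. Its frequencies are
$$
\omega_0=1,\qquad 1<\omega_1<2,\qquad \omega_2=\omega_1+1,\qquad \omega_3,\dots,\omega_m>3,
$$
where $1,\omega_1,\omega_3,\dots,\omega_m$ are rationally independent.

Let $h_1=h$ be large, let $h_a=\pm1$ for $a\ge2$, and let $h_0=-\sum_{a\ge1}h_a<0$. Since $(n,p)$ is admissible, we can choose the signs so that the modes with $h_a<0$ have total real dimension $p$. For a small $\alpha>0$, the nominal transfer function is
$$
G_0(s)=\sum_a\frac{h_as}{s^2+\omega_a^2}+\alpha\,\frac{1-s^2}{(s^2+1)(s^2+\omega_1^2)}. \tag{4}
$$
Partial fractions determine the $\beta_a$. We have $\Re\beta_a=h_a$ for all $a$, and $\beta_a$ is real for $a\ge2$. Moreover $\Im\beta_0=O(\alpha)$, and $\Im\beta_1$ is a positive multiple of $\alpha$. In particular,
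$$CB=\sum_a h_a=0.$$
The $\beta_a$ will stay fixed. Only the dampings $\gamma_a$ and the frequencies $\omega_1,\omega_2$ will be perturbed.

Mode $0$ is the clock, and we sample the plant twice per revolution. Let $V\cong\mathbb R^d$ be the real vector space obtained from the state space by dropping the coordinate $\Im x_0$. On $V$, define
$$
b=(h_0,\beta_1,\beta_2,\dots),\qquad c\,\xi=\sum_a\Re\xi_a,\qquad Q=\operatorname{diag}(1,\zeta_1,\zeta_2,\dots),
$$
where $\zeta_a=-e^{\pi(j\omega_a-\gamma_a)}$. Then $cb=0$.

The nominal value $Q_0$ of $Q$ is orthogonal and satisfies $\zeta_2=-\zeta_1$. Its eigenvalues are simple, because the numbers $0,1,\pm\omega_1,\dots,\pm\omega_m$ are distinct modulo $2$. Hence $(Q_0,b,c)$ is controllable and observable. Its two-sided impulse response is
$$
g(l)=cQ_0^lb=\sum_{a\ge1}\Re\big(\beta_a(\zeta_a^l-1)\big),\qquad l\in\mathbb Z .
$$

**Lemma 3.1.** *The following hold if $h$ is large enough and then $\alpha>0$ is small enough.*

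*(a) Suppose that $\lambda$, the $\gamma_a$ and the perturbations of $\omega_1,\omega_2$ are sufficiently small, and that $h_a(\gamma_a-\lambda)>0$ for all $a$. Then (3) is minimal and $p$-passive within $\delta$ with rate $\lambda$.*

*(b) The four numbers $g(\pm1)$, $g(\pm2)$ are negative.*

*(c) There is an integer $l$ with $g(l)g(-l)<0$.*

*Proof of Lemma 3.1.* (a) The poles are distinct and the residues are nonzero, so the plant is minimal. The poles in $\Omega_\lambda$ are exactly those of the modes with $h_a<0$.

On the imaginary axis, the sum in (4) is imaginary and the last term is real. For $\omega\ge0$, the last term is positive unless $1\le\omega\le\omega_1$. On that interval,
$$
\begin{aligned}
(\omega^2-1)(\omega_1^2-\omega^2)\,\Im G_0(j\omega)&=h\omega(\omega_1^2-1)+O(1),\\
(\omega^2-1)(\omega_1^2-\omega^2)\,\Re G_0(j\omega)&=-\alpha(1+\omega^2),
\end{aligned}
$$
where $O(1)$ is uniform in $h$ and $\alpha$. For large $h$ and small $\alpha$ we therefore have, away from the poles,
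$$G_0(j\omega)\ne0,\qquad |\arg G_0(j\omega)|\le\frac\pi2+\frac\delta2 .$$
We may also assume that $|\arg(\beta_a/h_a)|\le\delta/2$ for all $a$.

Suppose that (2) fails along a sequence of perturbations tending to zero, at frequencies $\omega\to\omega_\infty\in[0,\infty]$. There are three cases.

- If $\omega_\infty$ is finite and is not a nominal frequency, then $G(j\omega-\lambda)\to G_0(j\omega_\infty)$.
- If $\omega_\infty=\infty$, then $\omega^2G(j\omega-\lambda)\to\alpha>0$, because $CB=0$ and $CAB\to-\alpha$.
- If $\omega_\infty$ is the nominal frequency of mode $a$, then $G(j\omega-\lambda)$ is a positive multiple of
$$\frac{\beta_a/h_a+o(1)}{\big(\gamma_a-\lambda+j(\omega-\omega_a)\big)/h_a},$$
and the denominator has positive real part.

In each case $G(j\omega-\lambda)$ is eventually nonzero, with phase at most $\pi/2+\delta/2+o(1)$ in modulus. This is a contradiction.

(b) For $|\Im\beta_1|\le1$ we have $g(l)=h(\Re\zeta_1^l-1)+O(1)$. Since $\omega_1$ is irrational, $\zeta_1^l\neq1$ for $l\ne0$.

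(c) Fix $\theta$. By Kronecker's theorem, there are even integers $l$ for which $\zeta_1^l=\zeta_2^l$ is arbitrarily close to $e^{j\theta}$ and all other $\zeta_a^l$ are arbitrarily close to $1$. Then $g(\pm l)$ is arbitrarily close to
$$\Re\big((\beta_1+\beta_2)(e^{\pm j\theta}-1)\big)=\mp\theta\,\Im\beta_1+O(\theta^2).$$
For small $\theta\ne0$ these two numbers have opposite signs. ∎

We now fix $h$ and $\alpha$. Property (c) is the trace left by the phase excess. For $\alpha=0$ the function $g$ is even, and (c) is impossible.

### 3.2 Assignment of the transition matrix by positive gains

For $k=(k_0,\dots,k_{L-1})$, let
$$
\Pi_L(Q,k)=Q(I-k_{L-1}bc)\cdots Q(I-k_0bc).
$$
If $L$ is even and $|\det Q|=1$, this matrix belongs to $SL(V)$.

**Proposition 3.2.** *There are an even integer $L$, a number $k_{\min}>0$, and a bounded neighborhood $\mathcal U$ of $Q_0$ in $\{|\det Q|=1\}$ with the following property. For each compact $\mathcal K\subset SL(V)$ there is $N_0$ such that, for all $Q\in\mathcal U$, $M\in\mathcal K$ and $N\ge N_0$, the equation $\Pi_{NL}(Q,k)=M$ has a solution with every $k_i\ge k_{\min}$.*

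We use a theorem of McLaughlin [18]. Let an irreducible subgroup of $SL(V)$ be generated by groups of the form $\{I+k\,b'c':k\in\mathbb R\}$ with $c'b'=0$. Then it is either $SL(V)$ or the symplectic group of a nondegenerate alternating form.

*Proof of Proposition 3.2.* Put $b_i=Q_0^{-i}b$, $c_i=cQ_0^i$ and $U_i(k)=I-kb_ic_i$. Each $U_i$ is a one-parameter group, $c_ib_l=g(i-l)$, and
$$
\Pi_L(Q_0,k)=Q_0^L\,U_{L-1}(k_{L-1})\cdots U_0(k_0).
$$

*Gains of both signs.* We claim that for any $i_0$, the groups $U_i(\mathbb R)$ with $i\ge i_0$ generate $SL(V)$.

Let $W\ne0$ be an invariant subspace. By observability, $c_iW\neq0$ for some $i\ge i_0$, so $b_i\in W$. Since $g(1)\ne0$, also $b_{i+1},b_{i+2},\ldots\in W$. Controllability gives $W=V$, so the group is irreducible.

If the group preserved a nondegenerate alternating form $[\cdot,\cdot]$, each $c_i$ would be a multiple of $[b_i,\cdot]$. This would give
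$$
(c_ib_{i+1})(c_{i+1}b_{i+2})(c_{i+2}b_i)=-(c_{i+1}b_i)(c_{i+2}b_{i+1})(c_ib_{i+2}),
$$
that is, $g(-1)^2g(2)=-g(1)^2g(-2)$. Lemma 3.1(b) excludes this, and the claim follows from McLaughlin's theorem.

*Positive gains.* Let $\mathcal S$ be the semigroup of all $\Pi_L(Q_0,k)$ with $L$ even and all $k_i>0$. Its closure $\overline{\mathcal S}$ contains the orthogonal matrix $Q_0^2$, and hence also $Q_0^{-2}$. It contains $Q_0^2U_0(k)$ and $Q_0^2U_1(k)$ for $k\ge0$. Conjugating by powers of $Q_0^2$, we see that it contains every $U_i(k)$ with $k\ge0$.

Take $l$ from Lemma 3.1(c). The plane spanned by $b_i$ and $b_{i+l}$ is complementary to $\ker c_i\cap\ker c_{i+l}$. The product $U_i(k)U_{i+l}(k')$ is the identity on the latter space. On the plane it has determinant $1$ and trace
$$2+kk'g(l)g(-l).$$
Given $k>0$, some $k'>0$ makes this trace zero, and the product then has order four. Therefore
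$$
U_i(-k)=U_{i+l}(k')\big(U_i(k)U_{i+l}(k')\big)^3\in\overline{\mathcal S}.
$$
By the first part, $\overline{\mathcal S}=SL(V)$.

*Robustness.* The Zariski closures of the sets $U_{L-1}(\mathbb R)\cdots U_0(\mathbb R)$ are irreducible and increase with $L$. They therefore equal one variety for all $L\ge L_0$. This variety contains $I$ and is invariant under left multiplication by $U_i(\mathbb R)$ for $i\ge L_0$, so it is $SL(V)$.

Hence, for even $L\ge L_0$, the polynomial map $\Pi_L(Q_0,\cdot)$ into $SL(V)$ is a submersion on a nonempty Zariski open set. That set meets the positive orthant, so an open subset of $SL(V)$ is attained at positive submersion points. By density, this open subset contains the inverse of an element of $\mathcal S$.

Concatenating the two gain sequences, we obtain a larger even $L$ and a positive $k$ at which $\Pi_L(Q_0,\cdot)$ is a submersion with value $I$. Let $k_{\min}=\frac12\min_i k_i$. By the implicit function theorem, a fixed open neighborhood $\mathcal O$ of $I$ in $SL(V)$ is attained with gains at least $k_{\min}$, for every $Q$ in a neighborhood $\mathcal U$ of $Q_0$. Since $SL(V)$ is connected, the increasing open sets $\mathcal O^N$ exhaust it. ∎

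### 3.3 A long periodic orbit

A static nonlinearity can imitate a time-varying one along an orbit whose output does not repeat. We now produce such an orbit with small gains.

Fix $J\in(0,1)$ and let $q=2^\nu L$. For $a\ge1$, set
$$
\gamma_a=\begin{cases}\gamma& \text{if }h_a<0,\\ 3\gamma&\text{if } h_a>0,\end{cases}\qquad \lambda=2\gamma, \tag{5}
$$
where $\gamma>0$ is determined by $|\det Q|^q=J$. Thus $\gamma$ is a constant multiple of $1/q$. Let $\kappa=q^{-1/2}$, and put $\kappa_i=\kappa$ for even $i$ and $\kappa_i=\kappa^2$ for odd $i$.

**Proposition 3.3.** *For all large $\nu$ there are frequencies $\omega_1,\omega_2$, tending to their nominal values as $\nu\to\infty$, for which*
$$\xi(i+1)=Q(I-\kappa_ibc)\,\xi(i)$$
*has a $q$-periodic solution $\xi^*$ with the following property. Within each parity class of $i\in\{0,\dots,q-1\}$, the outputs $w_i=c\,\xi^*(i)$ are distinct and sum to zero.*

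*Proof of Proposition 3.3.* Choose $\zeta=e^{2\pi jN/q}$ with $N\equiv1\pmod L$, at distance $O(1/q)$ from the nominal $\zeta_1$. Every prime factor of $q$ divides $L$, so $\zeta$ is a primitive $q$th root of unity.

Since $\beta_1$ and $\beta_2$ are independent over $\mathbb R$, the equation $\beta_1t_1+\beta_2t_2=4j$ has a unique real solution. Both of its entries are nonzero. Let $(t_1,t_2)$ range over a small closed disc centered at this solution and disjoint from the axes. Define $\omega_1,\omega_2$, near their nominal values, by
$$
\zeta_1=\zeta\,e^{j\kappa/t_1-\pi\gamma_1},\qquad \zeta_2=-\zeta\,e^{j\kappa/t_2-\pi\gamma_2}.
$$

Consider the transfer function
$$
T(z)=c(zI-Q)^{-1}Qb=\frac{h_0}{z-1}+\frac12\sum_{a\ge1}\Big(\frac{\beta_a\zeta_a}{z-\zeta_a}+\frac{\overline{\beta_a\zeta_a}}{z-\overline{\zeta_a}}\Big).
$$
The eigenvalues of $Q_0$ are simple and $\gamma/\kappa\to0$. Hence, uniformly on the disc,
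$$
\kappa T(\zeta)\to\tfrac j2\beta_1t_1,\qquad \kappa T(-\zeta)\to\tfrac j2\beta_2t_2 .
$$
Put $T_\pm=\frac12\big(T(\zeta)\pm T(-\zeta)\big)$. Then $T_-\ne0$ for large $\nu$.

We complexify $V$ and look for a solution whose output is $W\zeta^i$ at even times and $W'\zeta^i$ at odd times. Multiplied by $\kappa_i$, this output becomes
$$\tfrac12(\kappa W+\kappa^2W')\,\zeta^i+\tfrac12(\kappa W-\kappa^2W')\,(-\zeta)^i .$$
The $q$-periodic response to this signal closes the loop exactly when
$$
\begin{bmatrix}1+\kappa T_+&\kappa^2T_-\\ \kappa T_-&1+\kappa^2T_+\end{bmatrix}
\begin{bmatrix}W\\W'\end{bmatrix}=0. \tag{6}
$$

The determinant in (6) converges uniformly to $1+\frac j4(\beta_1t_1+\beta_2t_2)$. This is an invertible affine map $\mathbb R^2\to\mathbb C$ that vanishes at the center of the disc. By degree theory, the determinant has a zero in the disc for all large $\nu$.

At such a zero, a nontrivial solution of (6) has $W\neq0$ and $W'\ne0$, because $T_-\ne0$. Multiply the solution by a complex number and take its real part. For a multiplier outside finitely many lines, the outputs in each parity class are distinct, since the $\zeta^i$ are distinct. They sum to zero because $\zeta^2\ne1$. ∎

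## 4 Construction of the nonlinearity

### 4.1 Impulses delivered by a grazing output

Call $\chi:\mathbb R\to\mathbb R$ a *ramp* if it is smooth, nondecreasing, zero near $-\infty$ and constant near $+\infty$. When the signal $w-\tau^2/2$ passes through a ramp, the total impulse is
$$
\mathcal A\chi(w)=\int_{\mathbb R}\chi(w-\tau^2/2)\,d\tau=2\sqrt2\int_{-\infty}^w\chi'(v)\sqrt{w-v}\,dv. \tag{7}
$$

A function $\psi$ is *realizable* on a compact interval if $\psi-\mathcal A\chi$ is constant there for some ramp $\chi$. Sums of realizable functions are realizable. For $\sigma>0$, the change $\psi\mapsto\sigma\psi((\cdot-w_0)/\sigma)$ preserves realizability on the corresponding interval: replace $\chi$ by $\sqrt\sigma\,\chi((\cdot-w_0)/\sigma)$.

**Lemma 4.1.** *For each $R>0$ there is $C_R$ such that $kw+f(w)$ is realizable on $[-R,R]$ whenever $f$ is smooth and $k\ge C_R\|f\|_{C^2[-R-1,R+1]}$.*

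*Proof of Lemma 4.1.* The first integral in (7) makes sense for any smooth function that vanishes near $-\infty$. For such a function $\psi$, polar coordinates give $\mathcal A\mathcal A\psi'=2\pi\psi$.

Let $\psi_0$ be smooth and convex, zero for $w\le-R-3$, and of slope one for $w\ge-R-2$. Let $\vartheta$ be a smooth cutoff, equal to one on $[-R,R]$ and supported in $[-R-1,R+1]$. Put
$$\psi=k\psi_0+\vartheta f,\qquad \chi=\frac1{2\pi}\mathcal A\psi'.$$
Then $\mathcal A\chi=\psi$ and $2\pi\chi'=k\,\mathcal A\psi_0''+\mathcal A(\vartheta f)''$.

The function $\mathcal A\psi_0''$ is nonnegative, and it has a positive minimum on $[-R-1,R+1]$. The second term vanishes for $w\le-R-1$, and on $[-R-1,R+1]$ it is bounded by a constant times $\|f\|_{C^2}$. So $\chi'\ge0$ on $(-\infty,R+1]$ if $C_R$ is large. Cutting off $\chi'$ between $R$ and $R+1$ gives a ramp and leaves $\mathcal A\chi$ unchanged on $[-R,R]$. ∎

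### 4.2 Factorization into shears

For smooth $f$, let $S_f(\xi)=\xi-b\,f(c\xi)$. The next lemma is a variant of results in [14] and [15]. We include a proof of the form that we need.

**Lemma 4.2.** *Every smooth embedding $\hat F:\mathbb D\to V$ with Jacobian one is a $C^r$ limit of maps*
$$
M_s\circ S_{f_s}\circ\cdots\circ M_1\circ S_{f_1}\circ M_0,\qquad M_i\in SL(V). \tag{8}
$$

*Proof of Lemma 4.2.* The group $SL(V)$ acts transitively on pairs $(b',c')$ with $b'\ne0$, $c'\ne0$ and $c'b'=0$. Hence every shear $\xi\mapsto\xi+b'f(c'\xi)$ with $c'b'=0$ has the form (8), and so does every translation. We may thus assume that $\hat F(0)=0$ and $D\hat F(0)=I$.

The volume-preserving embeddings $F_t(\xi)=\hat F(t\xi)/t$ join the identity to $\hat F$. Their velocity field $X_t$ is divergence free on $F_t(\mathbb D)$, which is diffeomorphic to a ball. By the Poincaré lemma, $X_t^i=\sum_l\partial_lH_t^{il}$ for a skew-symmetric matrix $H_t$ that is smooth in $(t,\xi)$. Extend $H_t$ smoothly to all of $V$, and approximate it by a polynomial in $C^{r+2}$ on a large compact set. The time-one map on $\mathbb D$ changes arbitrarily little in $C^r$.

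Every polynomial in $\xi$ is a linear combination of powers $(c'\xi)^N$. The choice $H^{il}=-H^{li}=(c'\xi)^N$ gives the field
$$N(c'\xi)^{N-1}(c'_le_i-c'_ie_l),$$
whose flow consists of shears. The new field is a finite combination of such fields with time-dependent coefficients. Its Euler splitting approximations are compositions of shears, and they converge in $C^r$. ∎

### 4.3 Universality of the sampled loop

We next consider the sampled loop
$$
\xi(i+1)=Q\big(\xi(i)-b\,\Psi^\pm(c\xi(i))\big), \tag{9}
$$
in which $\Psi^+$ acts at even times and $\Psi^-$ at odd times.

**Proposition 4.3.** *Let $F,\mathbb D',r,\varepsilon$ be as in Theorem 2.2, with $J<1$. For large $\nu$, take $q$, $Q$ and $\xi^*$ from Proposition 3.3. There are $\eta>0$ and functions $\Psi^\pm$, realizable on a compact interval $\mathcal I$ and each negative somewhere on it, such that the solutions of (9) with $\xi(0)=\xi^*(0)+\eta z$, $z\in\mathbb D$, have the following properties.*

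*(a) The outputs $c\xi(i)$, $0\le i<q$, lie in the interior of $\mathcal I$.*

*(b) For even $i$ with $0<i<q$, the points $\xi(i)$ stay at a positive distance from $\xi^*(0)+\eta\mathbb D'$.*

*(c) The map $z\mapsto(\xi(q)-\xi^*(0))/\eta$ is within $\varepsilon$ of $F$ in $C^r(\mathbb D)$.*

*Proof of Proposition 4.3.* Use Lemma 4.2 to fix a map $\Phi$ of the form (8) such that $J^{1/d}\Phi$ is within $\varepsilon/2$ of $F$. Write $Q=\sigma\hat Q$ with $\sigma>0$ and $|\det\hat Q|=1$, so that $\sigma^q=J^{1/d}$. For large $\nu$ we have $\hat Q\in\mathcal U$ and $\kappa\le\min(1,k_{\min})$.

*Time-varying nonlinearities.* We write $\Phi$ as a composition of $q$ steps $z\mapsto\hat Q(z-b\hat\psi_i(cz))$.

Each factor $S_f$ of $\Phi$ receives a block of $L$ steps. The first step uses $\hat\psi(w)=kw+f(w)$, and the others use $\hat\psi(w)=k_{\min}w$. By Lemma 4.1 we can choose $k$, independently of $\nu$, so that $\hat\psi(w)-k_{\min}w$ is realizable on an interval whose interior contains all arguments of $f$ that arise from $\mathbb D$.

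Since $cb=0$, this block equals $M\circ S_f$, where
$$M=\Pi_L\big(\hat Q,(k,k_{\min},\dots,k_{\min})\big)$$
lies in a compact subset of $SL(V)$ independent of $\nu$. By Proposition 3.2, linear steps with gains at least $k_{\min}$ produce $M_0$ and each of the matrices $M_iM^{-1}$ needed to complete (8). The same proposition lets us make the total length exactly $q$ once $\nu$ is large. We now fix $\nu$.

Put $\psi_i(w)=\sigma^i\hat\psi_i(w/\sigma^i)$. The steps
$$
z\mapsto Q\big(z-b\psi_i(cz)\big),\qquad 0\le i<q, \tag{10}
$$
compose to $\sigma^q\Phi=J^{1/d}\Phi$. Let $\mathcal I_i$ be a compact interval whose interior contains the arguments met at step $i$. Since $\kappa_i\le k_{\min}$, the construction and Lemma 4.1 allow us to choose $\mathcal I_i$, a ramp $\chi_i$ and a constant $v_i$ with
$$
\psi_i(w)=\kappa_iw+\mathcal A\chi_i(w)+v_i\qquad\text{on }\mathcal I_i .
$$

*Static nonlinearities.* Let $\mathcal I$ contain all the $w_i$ in its interior. We define $\Psi^+$, with all indices ranging over the even class. The definition of $\Psi^-$ is the same, with odd indices and with $\kappa^2$ in place of $\kappa$.

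Choose smooth bump functions $\vartheta_i$ with disjoint supports, each equal to one near $w_i$. Set
$$
\Psi^+(w)=\kappa w+\sum_i\epsilon_i\vartheta_i(w)+\sum_i\eta\,(\mathcal A\chi_i)\Big(\frac{w-w_i}\eta\Big),
$$
where
$$
\epsilon_i=\eta v_i-\sum_{l\ne i}\eta\,(\mathcal A\chi_l)\Big(\frac{w_i-w_l}\eta\Big).
$$

By (7), each $\mathcal A\chi_l$ vanishes near $-\infty$, and its derivative of order $N\ge0$ is $O(w^{1/2-N})$ as $w\to+\infty$. Hence $\epsilon_i=O(\sqrt\eta)$. For small $\eta$, the function $\kappa w+\sum_i\epsilon_i\vartheta_i$ is realizable on $\mathcal I$ by Lemma 4.1. The remaining terms are realizable by scaling, so $\Psi^+$ is realizable on $\mathcal I$.

The same derivative bounds show that, for each $i$ and the sign corresponding to its parity,
$$
\frac{\Psi^\pm(w_i+\eta w)-\kappa_iw_i}{\eta}=\psi_i(w)+O(\sqrt\eta)\qquad\text{in }C^r(\mathcal I_i).
$$
In the coordinates $\xi(i)=\xi^*(i)+\eta z$, the steps (9) therefore converge in $C^r$ to the steps (10) as $\eta\to0$. This proves (a) and (c). Property (b) holds for small $\eta$ because the $w_i$ with even index are distinct. Finally, each parity class contains a negative $w_i$, and $\Psi^\pm$ is negative near it. ∎

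### 4.4 From the sampled loop to the continuous loop

*Proof of Theorem 2.2.* If $J=1$, multiply $F$ by a constant slightly less than one. We may thus assume $J<1$. Apply Proposition 4.3, with $\nu$ so large that the parameters meet the smallness requirement of Lemma 3.1(a). On $\mathcal I$, write
$$\Psi^\pm=\mathcal A\chi^\pm-v^\pm$$
with ramps $\chi^\pm$. The constants $v^\pm$ are positive, since $\mathcal A\chi^\pm\ge0$ and $\Psi^\pm$ takes negative values.

*Definition of the loop.* Let $e_0$ be the state with $x_0=1$ and all other modes zero. Put $\mu=-h_0(v^++v^-)/2\pi>0$. There are points $o^\pm\in V$ with
$$
o^\mp=Q(o^\pm-b\,v^\pm)-\pi\mu e_0. \tag{11}
$$
Indeed, the choice of $\mu$ makes the two equations compatible in component $0$, and $I-Q^2$ is invertible on the other components.

For a small $\rho>0$, set $\gamma_0=\rho\mu$ and
$$
\varphi(y)=\sqrt\rho\,\Big[\chi^+\Big(\frac{y-1}\rho-c\,o^+\Big)-\chi^-\Big(\frac{-y-1}\rho-c\,o^-\Big)\Big].
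$$
This function is smooth and nondecreasing, has compactly supported derivative, and vanishes for $|y|\le1-O(\rho)$. For small $\rho$ we have $0<\gamma_0<\lambda$. By (5) and Lemma 3.1(a), the plant is then Hurwitz, minimal, and $p$-passive within $\delta$.

*One half revolution.* For $|t|\le\pi/2$, write $x(t)=e^{At}(e_0+\rho z(t))$ with $z(t)\in\mathbb R^n$. Then
$$
\rho\dot z=-e^{-At}B\varphi(y),\qquad y=e^{-\rho\mu t}\cos t+\rho\,Ce^{At}z .
$$
While $z$ stays in a given bounded set, $-O(\rho)\le y\le1-t^2/4+O(\rho)$. So $\varphi(y)$ vanishes outside a window $|t|\le\tau_0\sqrt\rho$, with $\tau_0$ independent of $\rho$.

In this window put $t=\sqrt\rho\,\tau$. The equation becomes
$$
\frac{dz}{d\tau}=-e^{-At}B\,\chi^+\Big(\frac{e^{-\rho\mu t}\cos t-1}{\rho}+Ce^{At}z-c\,o^+\Big).
$$
As $\rho\to0$, the right-hand side converges, locally uniformly with all derivatives, to
$$-B\chi^+(Cz-c\,o^+-\tau^2/2).$$
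Because $CB=0$, the quantity $Cz$ is constant along solutions of the limit equation. Given a compact set of initial values, choose $\tau_0$ for a bounded neighborhood of the corresponding limit solutions. Smooth dependence on parameters shows that the map $z(-\pi/2)\mapsto z(\pi/2)$ converges in $C^r$ on that compact set to
$$
z\mapsto z-B\,\mathcal A\chi^+(Cz-c\,o^+).
$$

At the end of the half revolution,
$$
-x(\pi/2)=e^{-A\pi/2}(e_0+\rho z'),\qquad z'=-e^{A\pi}z(\pi/2)+\frac{e^{-\pi\rho\mu}-1}\rho\,e_0 .
$$
The function $-x$ solves (1) with the nonlinearity $-\varphi(-y)$. The next half revolution is therefore described in the same way, with $\chi^-$ and $o^-$.

In the limit, $\Im z_0$ has no influence on the other coordinates. The maps induced on $V$ are
$$
\xi\mapsto Q\big(\xi-b\,\mathcal A\chi^\pm(c\xi-c\,o^\pm)\big)-\pi\mu e_0 .
$$
By (11), these are exactly the steps (9) when $\xi$ is measured from $o^\pm$, as long as the outputs stay in $\mathcal I$. Proposition 4.3(a) guarantees that they do.

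*The return map.* Identify $V$ with the hyperplane $\Im z_0=0$, and define
$$
\iota(\xi)=e^{-A\pi/2}\Big(e_0+\rho\big(o^++\xi^*(0)+\eta\,\xi\big)\Big).
$$
Near this disc $y=O(\rho)$, so the flow is linear. Flowing for a time $\rho s$ changes $z$ into $z+sje_0+o(1)$, in $C^r$ on bounded sets. Thus the disc is transverse to the flow, and the final adjustment onto its hyperplane converges to the projection that drops $\Im z_0$.

During $q$ half revolutions, the trajectory stays within $O(\rho)$ of the circle $\{e^{jt}e_0\}$. Near the disc, it crosses the hyperplane once per revolution. By Proposition 4.3(b), the intermediate crossings miss $\iota(\mathbb D')$. Taking $\varepsilon$ smaller if necessary, we see from Proposition 4.3(c) that the last crossing lies in $\iota(\mathbb D')$.

Hence $\iota^{-1}\circ\mathcal P\circ\iota$ converges in $C^r(\mathbb D)$, as $\rho\to0$, to the map of Proposition 4.3(c). The theorem follows. ∎

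## 5 The asymptotic behavior beyond the circle criterion

### 5.1 Attractors that need the whole state space

**Corollary 5.1.** *Let $(n,p)$ be admissible and $0<\delta<\pi/2$. Some loop (1) satisfying items 1 and 2 of Theorem 2.2 has a hyperbolic attractor that is a closed nonorientable topological manifold of dimension $n-2$. This attractor is the $\omega$-limit set of a solution, and it is homeomorphic to no subset of $\mathbb R^{n-1}$. In particular, the loop is not strictly $p'$-dominant for any $p'<n$ and any nonnegative rate.*

We use a result of Ding, Liu, Wang and Yao [19, Example 3.1 and Theorem 1.5]. Consider the standard torus $\mathbb T$ of dimension $d-2$, built by successive revolutions inside a hyperplane of $\mathbb R^d$. Every element of $SL(d-2,\mathbb Z)$ that is congruent to $I$ modulo $2$ extends from $\mathbb T$ to a compactly supported diffeomorphism of $\mathbb R^d$.

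*Proof of Corollary 5.1.* Place $\mathbb T$ in the interior of $\mathbb D$ and in the hyperplane $\xi_d=0$. A coordinate reflection of this hyperplane reverses the last circle of revolution and fixes the other angles. Combined with $\xi_d\mapsto-\xi_d$, it preserves the orientation of $\mathbb R^d$. Consequently, every $M\in GL(d-2,\mathbb Z)$ congruent to $I$ modulo $2$ extends to an orientation-preserving diffeomorphism of $\mathbb R^d$.

We choose such an $M$ hyperbolic and of determinant $-1$. If $d-2=3$, take $M=-M'$. If $d-2\ge4$, take
$$M=\begin{bmatrix}3&2\\2&1\end{bmatrix}\oplus M'.$$
Here $M'$ is a hyperbolic integer matrix of determinant one and of the appropriate size, raised to a power that makes it congruent to $I$ modulo $2$.

Compose the extension of $M$ with a diffeomorphism that fixes $\mathbb T$ pointwise and strongly contracts the fibers of a tubular neighborhood. We obtain an orientation-preserving diffeomorphism $F_1$ that equals $M$ on $\mathbb T$ and acts on its normal bundle with norm less than one.

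To make the Jacobian constant, define
$$
H(\xi',\xi_d)=\Big(\xi',\ \frac1J\int_0^{\xi_d}\det DF_1(\xi',s)\,ds\Big).
$$
This is an embedding that fixes the hyperplane $\xi_d=0$ pointwise, and its Jacobian is $\det DF_1/J$. For small $J$, its image contains $\mathbb D$, and $DH^{-1}$ expands no vector at points of $\mathbb T$. The map $F=F_1\circ H^{-1}$ then has Jacobian $J$, equals $M$ on $\mathbb T$, and contracts the normal bundle. So $\mathbb T$ is a hyperbolic attractor of $F$.

Hyperbolic attractors persist under $C^1$-small perturbations, with topologically conjugate dynamics [20, Chapter 18]. By Theorem 2.2 with $r=1$, some loop has a first return map with a hyperbolic attractor on which it is conjugate to $M$. The orbits through this set form an attractor of the flow, homeomorphic to the mapping torus of $M$.

This mapping torus is a closed manifold of dimension $n-2$. It is nonorientable because $\det M=-1$, and it is an $\omega$-limit set because $M$ has a dense forward orbit. By Alexander duality, a closed nonorientable $(n-2)$-manifold has no topological embedding in $\mathbb R^{n-1}$ [21, Section 3.3]. The last assertion follows from [1, Theorem 2.4]. ∎

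The dimension $n-1$ in Corollary 5.1 is the largest possible, since the attractor lies in $\mathbb R^n$.

### 5.2 Sharpness of the circle criterion in a bounded sector

**Corollary 5.2.** *Let $(n,p)$ be admissible, $K_1<K_2$ and $0<\theta<1$. There are a minimal plant of order $n$ and a rate $\lambda>0$ such that:*

1. *every linear loop $u=-ky$ with $k\in[K_1,K_2]$ is strictly $p$-dominant with rate $\lambda$;*
2. *the circle criterion for $p$-dominance holds with rate $\lambda$ in the sector with the same midpoint as $[K_1,K_2]$ and $\theta$ times its width;*
3. *for some smooth $\varphi$ with slope in $[K_1,K_2]$, the loop has an attractor as in Corollary 5.1.*

*Proof of Corollary 5.2.* Replacing $A$ by $A+K_1BC$ and $\varphi(y)$ by $\varphi(y)+K_1y$ shifts the sector and leaves the closed loop unchanged. It therefore suffices to treat the sector $[0,K]$.

Take the loop of Corollary 5.1, with $\delta$ so small that $\cos\delta>\theta$. Scale $B$ and $\varphi$ by reciprocal positive constants so that $0\le\varphi'\le K$. Items 1 and 3 hold.

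For item 2, put $k_\pm=K(1\pm\theta)/2$ and $G=G(j\omega-\lambda)$. By (2), $\Re G\ge-|G|\sin\delta$, so
$$
\Re\big[(1+k_+G)(1+k_-\overline G)\big]\ge1-K|G|\sin\delta+\tfrac14K^2(1-\theta^2)|G|^2 .
$$
The right-hand side is positive, since its discriminant as a polynomial in $|G|$ is $K^2(\theta^2-\cos^2\delta)<0$. Thus $(1+k_+G)/(1+k_-G)$ has positive real part at all frequencies, including infinity. Together with item 1, this is the hypothesis of [1, Corollary 4.4]. ∎

## 6 Conclusions

For every admissible pair $(n,p)$, the phase bound of $90^\circ$ is the exact threshold for a guaranteed reduction of dimension. Below it, compact limit sets embed in $\mathbb R^p$. Any larger bound allows loops whose return maps approximate an arbitrary embedding with constant Jacobian in $(0,1]$, and attractors that do not embed in $\mathbb R^{n-1}$. The cause is the loss of symmetry of the sampled impulse response, which lets positive gains undo one another.

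These are worst-case statements. They do not make the circle criterion necessary for an individual plant, and the examples are lightly damped, with a rate $\lambda$ that is small compared with their frequencies. The construction needs a dominant pair of poles as a clock, so it says nothing about $p\le1$. It also leaves open the orders $n\le5$, the case $p=n-1$, and odd $p$ in even order.
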